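# Optimal Convergence of Clipped Normalized-gradient Momentum without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped normalized-gradient momentum (NGM) was designed for adversarial attacks, whose objectives are neither convex nor smooth, but its convergence theorem assumes convexity. In this paper, we modify the method so that this assumption can be removed. The new method observes only normalized gradients and keeps every query feasible. For a $G$-Lipschitz objective with range $\Delta\ge G\delta$, it reduces a constrained Goldstein stationarity measure at radius $\delta$ to $O((G^2\Delta/(\delta T))^{1/3})$ in $T$ queries, independently of the dimension. If the objective is convex, the same output has error at most $\sqrt2\,GD/\sqrt T$ on a domain of diameter $D$, which is below the original bound. We also prove a matching lower bound in the nonconvex case. It applies to all randomized algorithms, including those that observe exact function values and exact gradients.

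## 1 Introduction

An adversarial attack optimizes the loss of a trained network over a convex set of perturbations. MI-FGSM (Dong et al., 2018) does so by accumulating normalized gradients in a momentum vector and following its sign. The paper *Provable Convergence of Clipped Normalized-gradient Heavy-Ball Momentum for Adversarial Attacks*, cited below as [NGM], replaces the sign by clipping. Its main theorem gives an $O(1/\sqrt T)$ error for the averaged iterate on convex problems.

For a ReLU network, that theorem does not apply. The usual goal in this setting is Goldstein stationarity: some convex combination of nearby gradients should admit no substantial feasible descent. The known dimension-free methods for this goal use function values or gradient magnitudes, and NGM discards both.

This loss of information is a real obstacle. A momentum vector may correlate well with the normalized gradients on average while the objective increases, because the favorable gradients can be short and the unfavorable ones long. We overcome it with a clipping rule that reduces the weight of a gradient when it already agrees with the momentum. Our contributions are as follows.

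- We give a modified clipped NGM with a dimension-free $O(T^{-1/3})$ stationarity rate for constrained nonsmooth nonconvex problems. To our knowledge, it is the first method to attain this rate from gradient directions alone.
- We show that the same run retains the convex conclusion of [NGM], with a smaller constant. The method need not know whether the objective is convex.
- We prove that the nonconvex rate is optimal jointly in $G,\Delta,\delta,T$, even with exact values and gradients. The matching lower bound previously known to us requires a noisy oracle.

## 2 Related Work

We consider
$$\min f(w)\quad\text{s.t. } w\in\mathbf Q, \tag{1}$$
where $\mathbf Q\subset\mathbb R^N$ is compact and convex. We write $w^*$ for a minimizer, $\|\cdot\|$ for the Euclidean norm and $P_{\mathbf Q}$ for the projection. For a real number $s$, let $s_\pm=\max\{\pm s,0\}$.

### 2.1 Normalized Momentum and Its Clipping

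Theorem 3.4 of [NGM] assumes that $f$ is convex, $\|\nabla f\|_1\le G$ and $\operatorname{diam}\mathbf Q\le D$. For step-sizes $\alpha/\sqrt t$, momentum parameters $\beta_1\lambda^{t-1}$ and clipping parameter $\gamma$, it bounds the error of the averaged iterate by
$$\frac{G}{1-\beta_1}\left(\frac{D^2}{2\alpha\gamma\sqrt T}+\frac{D^2}{2\alpha\gamma(1-\lambda)^2T}+\frac{2\alpha\gamma}{\sqrt T}\right). \tag{2}$$
This expression is at least $2GD/\sqrt T$ for all parameter choices. The coordinate-wise method of Tao et al. (2026) is also analyzed under convexity.

Normalized gradients are well understood for convex objectives (Nesterov, 2004; Levy, 2017; Orabona, 2023). Recent direction-based methods treat convex preference relations (Scheinberg & Xiong, 2026) and smooth convex objectives (Richtárik & Mahran, 2026). Lai et al. (2026) give an orthogonalized momentum method with the optimal convex rate and asymptotic convergence in the nonconvex case.

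### 2.2 Gradient-based Methods for Nonsmooth Nonconvex Problems

Following Goldstein (1977), a point is $(\delta,\varepsilon)$-stationary if the convex hull of the gradients within distance $\delta$ contains a vector of norm at most $\varepsilon$. Zhang et al. (2020) find such a point with $\tilde O(G^2\Delta/(\delta\varepsilon^3))$ evaluations of values and gradients; see also Davis et al. (2022).

The closest work is the online-to-nonconvex conversion of Cutkosky et al. (2023). It attains $O(G^2\Delta/(\delta\varepsilon^3))$ with unbiased stochastic gradients and is optimal for noisy oracles. Normalized gradients are not unbiased, so that analysis does not cover them. Constraints have been treated using function values by Grimmer & Jia (2023) and Liu et al. (2024).

For exact oracles, Jordan et al. (2023) show that deterministic methods have no dimension-free guarantee. Kornowski & Shamir (2022) give lower bounds for randomized methods that do not match the upper bound. We know of no earlier matching bound for exact oracles, although we cannot exclude very recent independent work.

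## 3 The Modified Clipped NGM and Its Optimal Convergence

Let $u(w)=\nabla f(w)/\|\nabla f(w)\|$, with $u(w)=0$ when $\nabla f(w)=0$. This vector can be computed from the $L_1$-normalized gradient used in [NGM].

Our method borrows three ingredients. Sampling the gradient on a segment comes from Zhang et al. (2020). Viewing clipped momentum as an online learner comes from Cutkosky et al. (2023). Updating the direction without moving the iterate is the null step of bundle methods (Wolfe, 1975). We combine these with the clipping factor $d_t$ in line 5.

---

**Algorithm 1** Modified clipped NGM

**Input:** $z_1\in\mathbf Q$, diameter bound $D$, radius $\delta>0$, and positive integers $T,n,K$ with $nK\le T/2$. Put $T_0=T-nK$ and $\alpha=\delta/\sqrt n$.

1. Run $z_{t+1}=P_{\mathbf Q}[z_t-Du(z_t)/\sqrt{T_0}]$ for $T_0$ steps, and set $c_1=\frac1{T_0}\sum_{t=1}^{T_0}z_t$.
2. **For** rounds $k=1,\dots,K$: set $w_1=c_k$, $m_1=0$ and $\mathbf C_k=\{m:\|m\|\le\delta,\ c_k-m\in\mathbf Q\}$.
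3. &emsp;**For** $t=1,\dots,n$: draw an independent uniform $\theta_t\in(0,1)$.
4. &emsp;&emsp;$x_t=w_t-\theta_tm_t/n$, $\quad u_t=u(x_t)$, $\quad s_t=\langle u_t,m_t\rangle$.
5. &emsp;&emsp;$d_t=2\alpha/\max\{2\alpha,s_t\}$.
6. &emsp;&emsp;$m_{t+1}=P_{\mathbf C_k}[m_t+\alpha d_tu_t]$.
7. &emsp;&emsp;$w_{t+1}=x_t$ if $s_t>0$, and $w_{t+1}=w_t$ otherwise.
8. &emsp;Set $c_{k+1}=w_{n+1}$.

**Output:** $\hat w$, drawn uniformly from $c_1,\dots,c_K$.

---

When $c_k$ is at least $\delta$ from the boundary of $\mathbf Q$, the map $P_{\mathbf C_k}$ is ordinary norm clipping. The factor $d_t$ is the derivative at $s_t$ of a concave function that is linear below $2\alpha$ and logarithmic above it. As in log-optimal portfolios (Cover, 1991), the logarithm produces a multiplicative guarantee.

**Lemma 3.1.** *In every round $k$, the following hold for all values of the random variables.*

*(i) Each $x_t$ lies in $\mathbf Q$ and satisfies $\|x_t-c_k\|<\delta$.*

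*(ii) $\sum_{t=1}^n(s_t)_-\le\frac52n\alpha$.*

*(iii) If $a\in\mathbf C_k$ satisfies $\langle u_t,a\rangle\ge4\alpha$ for all $t$, then $\langle u_t,m_t\rangle\ge\frac12\langle u_t,a\rangle$ for at least $n/4$ indices $t$.*

The conclusion of (iii) survives multiplication by the unknown number $\|\nabla f(x_t)\|$. This is why magnitudes are unnecessary.

**Assumption 3.2.** *The map $\nabla f:\mathbf Q\to\mathbb R^N$ is Borel, $\|\nabla f\|\le G$, and for all $x,y\in\mathbf Q$,*
$$f(y)-f(x)=\int_0^1\langle\nabla f(x+\theta(y-x)),y-x\rangle\,d\theta. \tag{3}$$

**Assumption 3.3.** *The diameter of $\mathbf Q$ is at most $D$, and $\max_{\mathbf Q}f-\min_{\mathbf Q}f\le\Delta$.*

One may always take $\Delta=GD$. Identity (3) is the regularity condition of Cutkosky et al. (2023). It holds for bounded subgradients of convex functions, so the setting of [NGM] is included. It also holds for the output of backpropagation in ReLU networks (Bolte & Pauwels, 2021).

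We measure stationarity by
$$\mathcal G_\delta(w)=\frac1\delta\ \max_{v\in\mathbf Q,\ \|v-w\|\le\delta}\ \ \inf_{x\in\mathbf Q,\ \|x-w\|<\delta}\langle\nabla f(x),w-v\rangle. \tag{4}$$
This function takes values in $[0,G]$. It is upper semicontinuous, hence measurable.

By the minimax theorem, $\mathcal G_\delta(w)\le\varepsilon$ exactly when the closed convex hull of the gradients in (4) contains a vector $g$ such that
$$\langle g,w-v\rangle\le\varepsilon\max\{\delta,\|w-v\|\}\qquad\text{for all }v\in\mathbf Q.$$
If the $\delta$-ball around $w$ lies in $\mathbf Q$, this is Goldstein $(\delta,\varepsilon)$-stationarity.

**Theorem 3.4.** *Under Assumptions 3.2 and 3.3, Algorithm 1 uses $T$ normalized gradients and has the following properties.*

*(a) Without any convexity assumption,*
$$\mathbb E\,\mathcal G_\delta(\hat w)\le\frac{64\Delta}{K\delta}+\frac{164\,G}{\sqrt n}. \tag{5}$$
*With probability at least $1-e^{-K/2}$, the average $\frac1K\sum_{k=1}^K\mathcal G_\delta(c_k)$ satisfies the same bound with $356$ in place of $164$.*

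*(b) Suppose $r=\Delta/(G\delta)\ge1$ and $T\ge2r$. For $n=\lfloor(T/(2r))^{2/3}\rfloor$ and $K=\lfloor T/(2n)\rfloor$,*
$$\mathbb E\,\mathcal G_\delta(\hat w)\le460\left(\frac{G^2\Delta}{\delta T}\right)^{1/3}.$$

*(c) If $f$ is convex and $\nabla f$ is a subgradient, then for every admissible $\delta,n,K$ and every realization,*
$$f(\hat w)-f(w^*)\le\frac{\sqrt2\,GD}{\sqrt T}.$$

The bound in (c) is smaller than (2) for every choice of the parameters in (2). The estimate for line 1 is classical. What (c) adds is that the rounds needed for (a) never increase a convex objective, so one output has both guarantees.

With $\Delta=GD$ we have $r=D/\delta$, and the tuning in (b) requires no knowledge of $f$. The proof of (a) and (b) also applies to unbounded closed convex $\mathbf Q$: omit line 1, start at any $c_1\in\mathbf Q$, and take $\Delta\ge f(c_1)-\inf_{\mathbf Q}f$.

The next theorem shows that more informative oracles cannot improve (b).

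**Theorem 3.5.** *There is an absolute constant $c_\star>0$ with the following property. Let $G,\delta>0$, $\Delta\ge G\delta$, and let $T\ge(\Delta/(G\delta))^4$ be an integer. Then there are a dimension $N$ and a Euclidean ball $\mathbf Q\subset\mathbb R^N$ such that, for every randomized algorithm that queries $(f,\nabla f)$ at $T$ points of $\mathbf Q$ and outputs $\hat w\in\mathbf Q$, some $f$ satisfying Assumptions 3.2 and 3.3 has*
$$\Pr\left[\mathcal G_\delta(\hat w)\ge c_\star\left(\frac{G^2\Delta}{\delta T}\right)^{1/3}\right]\ge\frac12 .$$

Thus, for $\Delta\ge G\delta$ and small $\varepsilon$, the worst-case complexity over all dimensions and diameters is $\Theta(G^2\Delta/(\delta\varepsilon^3))$. It is the same for gradient directions as for exact values and gradients. All proofs are in Appendix A.

## 4 Conclusion and Future Work

With a modified clipping rule and randomized trial steps, NGM is optimal for constrained Lipschitz problems with or without convexity. Our guarantees concern this modified method, and not the unchanged algorithm of [NGM]. We have not optimized the constants or evaluated attack performance. The dimension and diameter in Theorem 3.5 grow with $T$, and the optimal rate on a fixed domain is not determined here.

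## A Appendix

### A.1 Convergence Analysis of the Modified Clipped NGM

**Proof of Lemma 3.1**

(i) All $m_i$ lie in $\mathbf C_k$, and $x_t=c_k-\sum_{i\le t}\mu_im_i$ with $0\le\mu_i<1/n$. Hence $x_t$ is a convex combination of $c_k$ and the points $c_k-m_i\in\mathbf Q$, and $\|x_t-c_k\|<\delta$.

For the other two parts, let $a\in\mathbf C_k$. Since projection is non-expansive and $\|d_tu_t\|\le1$,
$$\|m_{t+1}-a\|^2\le\|m_t-a\|^2-2\alpha d_t(\langle u_t,a\rangle-s_t)+\alpha^2.$$
Summing and using $m_1=0$ gives
$$\sum_{t=1}^nd_t(\langle u_t,a\rangle-s_t)\le\frac{\|a\|^2+n\alpha^2}{2\alpha}. \tag{6}$$

(ii) Take $a=0$. We have $d_t=1$ when $s_t\le0$, and $d_ts_t\le2\alpha$ always. Thus (6) gives $\sum_t(s_t)_--2n\alpha\le n\alpha/2$.

(iii) Since $\|a\|^2\le\delta^2=n\alpha^2$, the right side of (6) is at most $n\alpha$. Let $M$ be the number of indices with $s_t\ge\frac12\langle u_t,a\rangle$. Each contributes at least $-d_ts_t\ge-2\alpha$ to the left side. For every other index,
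$$\langle u_t,a\rangle-s_t>\tfrac12\langle u_t,a\rangle\ge\max\{2\alpha,s_t\},$$
so its contribution is at least $2\alpha$. Therefore $2\alpha(n-2M)\le n\alpha$, that is, $M\ge n/4$. ∎

**Proof of Theorem 3.4**

*(a) One step.* Fix a round $k$. Put $\lambda=\delta\mathcal G_\delta(c_k)$ if this number is at least $4G\alpha$, and $\lambda=0$ otherwise. In both cases
$$\delta\mathcal G_\delta(c_k)-4G\alpha\le\lambda\le G\delta. \tag{7}$$
Let $I_t$ be the indicator of the event $\langle\nabla f(x_t),m_t\rangle\ge\lambda/2$, and define
$$Y_{k,t}=f(w_t)-f(w_{t+1})-\frac1n\left[\lambda\Big(\frac{I_t}8-\frac1{64}\Big)-G(s_t)_-\right].$$
Write $\mathbb E_t$ for expectation conditional on everything before $\theta_t$ is drawn. We claim that $\mathbb E_tY_{k,t}\ge0$.

Let $\psi(\theta)=\langle\nabla f(w_t-\theta m_t/n),m_t\rangle$. The trial point is accepted exactly when $\psi(\theta_t)>0$. By (3), the decrease is then $\frac1n\int_0^{\theta_t}\psi$. With $|\cdot|$ denoting Lebesgue measure, Fubini's theorem gives
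$$\mathbb E_t[f(w_t)-f(w_{t+1})]=\frac1n\int_0^1\psi(\sigma)A(\sigma)\,d\sigma,\qquad A(\sigma)=|\{\theta\in(\sigma,1):\psi(\theta)>0\}|.$$
Since $0\le A\le1$ and $\psi(\theta_t)=\|\nabla f(x_t)\|s_t$,
$$\int_0^1\psi_-A\le G\,\mathbb E_t(s_t)_- .$$
This proves the claim when $\lambda=0$.

When $\lambda>0$, let $S=\{\theta\in(0,1):\psi(\theta)\ge\lambda/2\}$, so that $|S|=\mathbb E_tI_t$. Every $\theta\in S$ is accepted. Hence
$$\int_0^1\psi_+A\ge\frac\lambda2\int_S|S\cap(\sigma,1)|\,d\sigma=\frac{\lambda|S|^2}4\ge\lambda\Big(\frac{|S|}8-\frac1{64}\Big),$$
where the last step is $(|S|-\frac14)^2\ge0$. The claim follows.

*One round.* Suppose $\lambda>0$. Let $v$ attain the maximum in (4) at $c_k$, and put $a=c_k-v\in\mathbf C_k$. By Lemma 3.1(i), $\langle\nabla f(x_t),a\rangle\ge\lambda$ for all $t$. Consequently $\langle u_t,a\rangle\ge\lambda/G\ge4\alpha$.

Multiplying the conclusion of Lemma 3.1(iii) by $\|\nabla f(x_t)\|$ shows that $\sum_tI_t\ge n/4$. Together with Lemma 3.1(ii) and (7), this gives
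$$f(c_k)-f(c_{k+1})-\sum_{t=1}^nY_{k,t}\ge\frac\lambda{64}-\frac52G\alpha\ge\frac{\delta\mathcal G_\delta(c_k)-164\,G\alpha}{64}.$$
When $\lambda=0$, the same inequalities follow from Lemma 3.1(ii) and (7) alone.

*All rounds.* Summing over $k$ and using $\alpha=\delta/\sqrt n$, we obtain
$$\frac1K\sum_{k=1}^K\mathcal G_\delta(c_k)\le\frac{64\Delta}{K\delta}+\frac{164\,G}{\sqrt n}-\frac{64}{K\delta}\sum_{k,t}Y_{k,t}. \tag{8}$$
Taking expectations proves (5).

The $nK$ variables $Y_{k,t}$ have nonnegative conditional means and satisfy $|Y_{k,t}|\le3G\delta/n$. By Azuma's inequality, their sum is at least $-3G\delta K/\sqrt n$ with probability at least $1-e^{-K/2}$. Substitution in (8) gives the constant $164+192=356$.

*(b)* Let $q=T/(2r)\ge1$. Then $q^{2/3}/2\le n\le q^{2/3}\le T/2$ and $K\ge T/(4n)\ge rq^{1/3}/2$. The right side of (5) is therefore at most
$$(128+164\sqrt2)\,Gq^{-1/3}\le460\,G(r/T)^{1/3}.$$

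*(c)* Put $\eta=D/\sqrt{T_0}$. Non-expansiveness gives
$$\|z_{t+1}-w^*\|^2\le\|z_t-w^*\|^2-2\eta\langle u(z_t),z_t-w^*\rangle+\eta^2,$$
and hence $\sum_{t\le T_0}\langle u(z_t),z_t-w^*\rangle\le D\sqrt{T_0}$. By convexity, each summand is at least $(f(z_t)-f(w^*))/G$. Jensen's inequality yields
$$f(c_1)-f(w^*)\le GD/\sqrt{T_0}\le\sqrt2\,GD/\sqrt T.$$
Every accepted step afterwards satisfies
$$f(w_t)\ge f(x_t)+\frac{\theta_t}n\langle\nabla f(x_t),m_t\rangle\ge f(w_{t+1}).$$
Rejected steps do not move the iterate, so $f(c_k)\le f(c_1)$ for all $k$. ∎

### A.2 Optimality among All Randomized Algorithms

Revealing one hidden direction per query goes back to Nemirovski & Yudin (1983), and randomly rotated chains are used by Carmon et al. (2020). Here the gradients must also share a descent direction on a whole ball. We achieve this by chaining blocks through a minimum and using a quartile within each block.

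**The hard function.** In this subsection, $n$ is a multiple of $8$ and $K\ge4$ is an integer with $\sqrt n\le K\le n$. Put
$$\rho=\sqrt n/64,\qquad R=400K\sqrt n,\qquad\mathbf Q=\{w\in\mathbb R^N:\|w\|\le R\}.$$
Given orthonormal vectors $e_{k,i}$ for $1\le k\le K$ and $1\le i\le n$, let
$$y_{k,i}(w)=\langle e_{k,i},w\rangle+\frac i{10n},\qquad\phi(s)=\min\{2,(1-s)_+\}.$$
Let $q_k$ be the $(n/4)$-th smallest of $y_{k,1},\dots,y_{k,n}$. Let $p\in\mathbb R^{nK}$ have entries $(-\frac12-y_{k,i})_+$. Define
$$b_k=\frac1n\sum_{i=1}^n\phi(y_{k,i}),\qquad F_k=\sum_{j<k}(32b_j-22)+\phi(q_k),\qquad h=\min_{1\le k\le K}F_k+\frac{\|p\|}{\sqrt n}.$$
An index attaining the minimum is called *active*. Since $0\le\phi\le2$, for $k<K$ we have
$$b_k>\tfrac34\ \Longrightarrow\ F_{k+1}>F_k,\qquad\qquad F_{k+1}\ge F_k\ \Longrightarrow\ b_k\ge\tfrac58. \tag{9}$$

Each $b_k$ is $n^{-1/2}$-Lipschitz, and $q_k$ and $p$ are $1$-Lipschitz. By orthonormality, $\sum_{j<k}b_j$ is $\sqrt{K/n}$-Lipschitz. Thus $h$ is $34$-Lipschitz. On $\mathbf Q$ we have $-22K\le h\le2+R/\sqrt n$, so its range is at most $424K$.

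Let $\nabla h$ be the Clarke subgradient of least norm. It is a Borel map, and its value at a point depends only on $h$ near that point. For a locally Lipschitz semialgebraic function, all Clarke subgradients satisfy the chain rule almost everywhere along every absolutely continuous curve (Davis et al., 2020). As $h$ is semialgebraic, (3) holds.

**Lemma A.1.** *If $w\in\mathbf Q$ and $b_{K-1}(w)\ge7/8$, then the function $h$ satisfies $\mathcal G_\rho(w)\ge1/(8\sqrt n)$.*

*Proof.* Let $B$ be the open ball of radius $\rho$ around $w$ in $\mathbb R^N$. On $B$ we have $b_{K-1}>3/4$, so by (9) the index $K$ is never active.

We first find a unit vector $a$ such that
$$\langle\nabla h(x),a\rangle\le-\frac1{2\sqrt n} \tag{10}$$
for the gradient at every point $x\in B$ where $h$ is differentiable. The vector $a$ will be a nonnegative combination of the $e_{k,i}$. Both $\min_kF_k$ and $\|p\|/\sqrt n$ are nonincreasing in such a direction, so it suffices that one of them decreases at the required rate.

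*Case 1: $\|p(w)\|\ge3\rho$.* Take $a=\sum_{k,i}p_{k,i}(w)e_{k,i}/\|p(w)\|$. For $x\in B$ we have $\|p(x)-p(w)\|<\rho$. The derivative of $\|p\|$ along $a$ is therefore
$$-\frac{\langle p(x),p(w)\rangle}{\|p(x)\|\,\|p(w)\|}\le-\frac{\|p(w)\|-\rho}{\|p(w)\|+\rho}\le-\frac12,$$
which gives (10).

*Case 2: $\|p(w)\|<3\rho$.* Then $\|p\|^2<16\rho^2=n/256$ on $B$. Hence, at each point of $B$, fewer than $n/64$ entries of $y$ are at most $-1$.

Let $\ell<K$ be the smallest index that is active somewhere in $B$. By (9), $b_\ell\ge5/8$ at such a point. Thus $b_\ell\ge5/8-1/32>1/2$ throughout $B$, and more than $n/4$ entries of block $\ell$ are below $1$. It follows that, everywhere in $B$, we have $q_\ell\in(-1,1)$ and at least $n/8$ entries of block $\ell$ lie in $(-1,1)$.

Take $a=n^{-1/2}\sum_ie_{\ell,i}$. Along $a$, the right derivative of $\phi(q_\ell)$ is $-1/\sqrt n$, and that of $32b_\ell$ is at most $-4/\sqrt n$. So every $F_k$ with $k\ge\ell$ has right derivative at most $-1/\sqrt n$. These include all active functions, and (10) follows.

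*The constraint.* Consider the ray $(1+s)x$ for small $s>0$. The value $\phi(y_{k,i})$ is locally constant unless $|y_{k,i}(x)|\le1$, in which case $|\langle e_{k,i},x\rangle|\le2$. Thus every $\phi(y_{k,i})$ changes by at most $2s$. So does $\phi(q_k)$, which is an order statistic of these values. No entry of $p$ decreases. At points of differentiability in $B$, we conclude that
$$\langle\nabla h(x),x\rangle\ge-64K,\qquad\langle\nabla h(x),w\rangle\ge-64K-34\rho\ge-65K.$$

Let $v=(1-\frac\rho{2R})w+\frac\rho2a$. Then $v\in\mathbf Q$, $\|v-w\|\le\rho$, and
$$\langle\nabla h(x),w-v\rangle\ge\frac\rho2\left(\frac1{2\sqrt n}-\frac{65K}R\right)\ge\frac\rho{8\sqrt n}.$$
Clarke subgradients are convex combinations of limits of gradients, and $B$ is open. The inequality therefore holds at every $x\in B$. ∎

**Lemma A.2.** *Let $T\le n(K-2)/8$, and let $(e_{k,i})$ be a uniformly random orthonormal family. If $N$ is large enough in terms of $n$ and $K$, then every randomized algorithm making $T$ queries to $(h,\nabla h)$ in $\mathbf Q$ outputs a point with $b_{K-1}\ge7/8$ with probability at least $1/2$.*

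*Proof.* Put $\zeta=1/(100n)$. For a set $S$ of *revealed* indices, let $h_S$ be obtained from $h$ by replacing every unrevealed vector by $0$. We run the algorithm against a simulated oracle, starting with $S=\emptyset$. At the $t$-th query $x_t$, put $j=\lceil8t/n\rceil\le K-2$ and proceed as follows.

1. Reveal all blocks $k<j$.
2. Compute $\hat q$, the value of $q_j(x_t)$ with unrevealed vectors replaced by $0$.
3. If an unrevealed index $(j,i)$ satisfies $|i/(10n)-\hat q|\le4\zeta$, reveal it. There is at most one, since the offsets are $10\zeta$ apart.
4. Answer with $(h_S(x_t),\nabla h_S(x_t))$.

After this step, at most $n/8$ indices of block $j$ have been revealed, and none in later blocks.

Each query, and each choice of an index to reveal, depends only on the algorithm's randomness and the vectors already revealed. Conditional on these, every unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones. Its squared inner product with the next query, or with the output, has mean at most $R^2/(N-nK)$.

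Let $E$ be the event that each query and the output have inner product less than $\zeta$ in absolute value with every vector unrevealed when that point is chosen. Markov's inequality and a union bound give, for large $N$,
$$\Pr(E^c)\le\frac{(T+1)nKR^2}{\zeta^2(N-nK)}\le\frac12 .$$

We claim that on $E$, the function $h_S$ in step 4 equals $h$ near $x_t$. Take $x$ so close to $x_t$ that $\|x-x_t\|<\zeta$ and the strict inequalities for $x_t$ in the definition of $E$ also hold for $x$. For $s\in[0,1]$, let $y^s$ be the array $y(x)$ with the still unrevealed inner products multiplied by $s$. Then $y^1$ gives $h(x)$, and $y^0$ gives $h_S(x)$.

All unrevealed entries of $y^s$ lie in $(0,0.11)$. They contribute nothing to $p$, and
$$b_k(y^s)\ge\tfrac78\cdot0.89>\tfrac34\qquad\text{for }k\ge j.$$
By (9), only indices $k\le j$ can be active. The corresponding $F_k$ depend on unrevealed entries only through $q_j$.

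Block $j$ of $y^s$ is entrywise within $\zeta$ of the array used in step 2, so $|q_j(y^s)-\hat q|\le\zeta$. By step 3, every still unrevealed entry of that block is more than $3\zeta$ from $\hat q$. Thus $q_j(y^s)$ always equals one of the finitely many revealed entries, which do not depend on $s$. Being continuous in $s$, it is constant. This proves the claim.

By induction on $t$, the real and simulated runs coincide on $E$. Block $K-1$ is never revealed, so on $E$ the output has $b_{K-1}\ge0.89>7/8$. ∎

**Proof of Theorem 3.5**

Let $r=\Delta/(G\delta)\ge1$. Let $n$ be the least multiple of $8$ with $n\ge16(T/r)^{2/3}$, and let $K=\lceil r\sqrt n\rceil$. Since $T\ge r^4$,
$$16r^2\le n\le24(T/r)^{2/3},\qquad 4\le\sqrt n\le K\le\min\{n,2r\sqrt n\}.$$
Moreover, $n(K-2)/8\ge rn^{3/2}/16\ge T$, so Lemmas A.1 and A.2 apply.

On the ball of radius $R\delta/\rho$, define
$$f(w)=\frac{G\delta}{848\sqrt n}\,h\Big(\frac{\rho w}\delta\Big).$$
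Its range is at most $424K\cdot G\delta/(848\sqrt n)\le\Delta$. Its subgradients are those of $h$ multiplied by $G/(848\cdot64)$, so their norms are at most $G$.

By the two lemmas, with probability at least $1/2$ over the orthonormal family and the algorithm's randomness,
$$\mathcal G_\delta(\hat w)\ge\frac G{848\cdot64}\cdot\frac1{8\sqrt n}\ge c_\star G\Big(\frac rT\Big)^{1/3}=c_\star\Big(\frac{G^2\Delta}{\delta T}\Big)^{1/3},$$
where $c_\star=(848\cdot512\sqrt{24})^{-1}$. By averaging, some fixed orthonormal family gives probability at least $1/2$ over the algorithm's randomness alone. ∎
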